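# Sharp Depth Limits for Queue-Dynamic Refinement of Delay Bounds in Finite-State Wireless Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical delay guarantees are provisioned from upper bounds, so the effort needed to tighten a bound matters. Fan et al. recently obtained decreasing hierarchies of valid packet-delay bounds by iterating the exact workload-tail operator from a supersolution. However, they give no convergence rate and leave open how much a better starting bound can help. We determine the best possible speed for single-hop queues with finite-state Markov modulation, Poisson batch arrivals, and block-fading service. This class contains three of their four models. At every deadline, a hierarchy that does not start from the exact tail has, at depth $n$, a gap of at least a constant times the probability that a busy period lasts $n$ blocks. This order is attained. For bounded batches, the martingale hierarchy is optimal up to a constant factor, and the depth needed for small relative error has a sharp threshold that is linear in the deadline. For Poisson–Pareto batches of index $\alpha\in(1,2)$, the hierarchy of Fan et al. has a gap of exact order $n^{-(\alpha-1)}$. The optimal order is $n^{-\alpha}$, and a closed-form starting bound attains it. The busy-period limit comes from a conservation law that holds for general predictive states.

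## I. Introduction

Provisioning for statistical quality of service relies on upper bounds for the workload tail and the delay violation probability (DVP). Exponential martingales give such bounds for light-tailed traffic [2], [3], and overshoot expansions sharpen them [4]. Another classical route uses functions that satisfy the Lindley equation as an inequality [5], [6].

Fan, Li, Wu, Huang, and Zhang [1] turn the last route into a refinement method. They raise a valid bound to the least supersolution above it and then apply the workload-tail operator repeatedly. They give conditions under which the resulting *certified hierarchy* converges to the exact DVP. In their experiments, the light-tailed queues need a few hundred steps, while the Poisson–Pareto queue still shows a gap after 8192 steps. Their theory does not say whether the starting bound or the method causes this.

Refinement is related to the convergence of a queue to stationarity. Lund, Meyn, and Tweedie [7] obtain exponential rates from hitting times of the empty state. Mandjes, Norros, and Glynn [8] match the rate from an empty start with the busy-period tail on a logarithmic scale. Asmussen and Teugels [9] find polynomial rates for heavy-tailed M/G/1 queues. Closest to our question, Gaudio, Amin, and Jaillet [10] show that an M/M/1 queue started in the equilibrium of another arrival rate cannot beat the busy-period exponent. The known lower bounds in this line concern particular initial laws. A limit on refinement must cover every supersolution, including those designed with full knowledge of the exact tail.

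We prove such a limit and show that it is sharp. For general predictive states, a conservation law writes a weighted refinement error as a mixture of busy-period tails. For the finite-state wireless queues of Assumption 1 below, it implies that the best possible DVP gap has the order of the busy-period tail. This requires only a finite mean batch size.

We then compare the starting bounds of [1] with the optimum. For bounded batches, no supersolution other than the exact tail improves on the martingale hierarchy by more than a constant factor, which depends only on the queue and the initial gap. For Poisson–Pareto batches with $1<\alpha<2$, exactly one power of the depth can be gained. At the value $\alpha=1.5$ used in [1], the depth needed for a gap $\varepsilon$ falls from $\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-2/3})$, and this order cannot be improved.

Section II states the model and the problem. Section III proves the conservation law, and Section IV derives the packet-delay limit. Section V treats the two traffic classes, with technical estimates in the appendices. Section VI concludes.

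## II. System Model and Problem Formulation

### A. Block-Based Queue and Certified Hierarchies

We use the model of [1], with the block length as the time unit. Block $k$ is the interval $(k,k+1]$. It brings work $A_k$ and offers service $S_k$. With $X_k(t)$ the net input over its first $t$ time units, set
$$
Y_k=A_k-S_k,\qquad I_k=-\inf_{0\le t\le1}X_k(t),\qquad R_k=Y_k+I_k .
$$
A queue that starts the block empty wastes service $I_k\le S_k$ and ends with workload $R_k\le A_k$. In general, $W_{k+1}=\max\{W_k+Y_k,R_k\}$.

The predictive state $Z_k$ lies in a standard Borel space $\mathsf Z$ and has law $\pi$. The sequence $(Z_k,Y_k,R_k)$ is stationary. Given $Z_k$, the triple $(Y_k,R_k,Z_{k+1})$ is independent of all earlier marks and states. We assume that $(Y_k)$ is ergodic and $\mathbb EA_0<\mathbb ES_0<\infty$, and we put $\mu=-\mathbb EY_0>0$. The subscript in $\mathbb P_z$ and $\mathbb E_z$ denotes conditioning on $Z_0=z$. As in [1], a $\pi$-null set of states is discarded.

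Define the backward quantities
$$
\widetilde\Sigma_n=\sum_{m=1}^nY_{-m},\qquad J_n=\max_{1\le m\le n}\{\widetilde\Sigma_{m-1}+R_{-m}\},\qquad J_0=0 .
$$
Then $J_n$ increases to the finite stationary workload $W_0$. Its conditional tail is $Q(x,z)=\mathbb P_z(W_0>x)$, $x\ge0$. The tail operator of [1] is $\mathcal Tf(x,z)=\mathbb P_z(R_{-1}>x)+\mathcal Kf(x,z)$, where the powers of $\mathcal K$ are
$$
\mathcal K^nf(x,z)=\mathbb E_z\big[f(x-\widetilde\Sigma_n,Z_{-n});\,J_n\le x\big]. \tag{1}
$$
It satisfies $\mathcal TQ=Q$ and $\mathcal T1=1$.

A *supersolution* is a measurable $[0,1]$-valued function $U$ with $\mathcal TU\le U$. Its hierarchy is $U_n=\mathcal T^nU$. Since $U\ge\mathcal T^n0=\mathbb P_z(J_n>x)$ for every $n$, we have $U\ge Q$. Moreover, $U_n-Q=\mathcal K^n(U-Q)$. A *valid input* is a measurable $F$ with $Q\le F\le1$. Its *completion* $\mathcal C(F)$ is the least supersolution above $F$ [1, Prop. 1].

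Call a bounded measurable $f\ge0$ *superharmonic* if $\mathcal Kf\le f$. Examples are $Q$, the nonnegative constants, and $U-Q$ for any supersolution $U$. The class is closed under sums, minima, positive scaling, and $\mathcal K$. If $f$ is superharmonic, then $\min\{1,Q+f\}$ is a supersolution, so
$$
F\le Q+f\quad\Longrightarrow\quad\mathcal C(F)\le Q+f. \tag{2}
$$

### B. Finite-State Wireless Queues

**Assumption 1.** The state is a finite irreducible Markov chain, possibly periodic, with transition matrix $P$ and reversal $\check P$. Given the state sequence, the blocks are independent. A block in state $z$ has the following law.

1. Batches arrive as a Poisson process of rate $\lambda_z>0$. Their packet counts are i.i.d. copies of $N\ge1$ with $\mathbb EN<\infty$. Packet lengths are independent copies of $L\in[L_{\min},L_{\max}]\subset(0,\infty)$.
2. Service is independent of the arrivals and has a constant rate within the block. Its total has a positive continuous density on $(0,\infty)$, and for some $c>0$,
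$$
\mathbb P_z(y<S_0\le y+1)\ge c\,\mathbb P_z(S_0>y),\qquad y\ge0. \tag{3}
$$

Condition (3) gives $S_0$ an exponential moment. It holds for Shannon-rate service under Nakagami fading, whose hazard rate tends to infinity. Assumption 1 therefore covers the GI/GI/1-type, Markov-modulated compound-Poisson (MMCPP), and Poisson–Pareto queues of [1]. It does not cover their autoregressive source.

### C. Problem Formulation

Work under Assumption 1 with first-in–first-out service, and let $\mathbb P^A$ be the packet-Palm law. The tagged packet arrives at time $\tau\in(0,1]$. Let $L_{\le r}$ be the work of its batch up to and including itself. Let $Y_\tau$ and $R_\tau$ be the net input and restart workload over $(0,\tau)$, and let $S_d^+$ be the service offered in $(\tau,\tau+d]$. Define
$$
\Xi_d=S_d^+-Y_\tau-L_{\le r},\qquad \Xi_d'=S_d^+-R_\tau-L_{\le r}\le\Xi_d,
$$
$$
\mathcal P_df=\mathbb E^A[f(\Xi_d,Z_0);\,\Xi_d'\ge0],\qquad \mathcal H_d(f)=\mathbb P^A(\Xi_d'<0)+\mathcal P_df .
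$$
Given $Z_0$, future traffic and service are independent of $W_0$. Hence the exact DVP at deadline $d$ is $p(d)=\mathcal H_d(Q)$ [1, Lemma 2]. The bound at depth $n$ is $\mathcal H_d(U_n)$, and its gap is
$$
G_n^U(d)=\mathcal H_d(U_n)-p(d)=\mathcal P_d\mathcal K^n(U-Q). \tag{4}
$$

We ask how fast (4) can decay when $U$ is chosen freely. The gap is linear in $U-Q$, so we measure the initial error by
$$
\delta(f)=\int_1^2\mathbb Ef(x,Z_0)\,dx,\qquad \delta_U=\delta(U-Q).
$$
Lemma 2 will show that $\delta_U>0$ unless $U=Q$ almost everywhere. Below, $c$ and $C$ are positive constants that may change from line to line. In statements about all supersolutions, they do not depend on $U$.

## III. Conservation Law for Workload Refinement

### A. Forward Representation

This subsection and the next do not use Assumption 1. Define
$$
\Sigma_n=\sum_{k=0}^{n-1}Y_k,\qquad M_n=\max_{0\le k<n}\{I_k-\Sigma_k\},\qquad M_0=0 .
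$$
A queue started with workload $y$ wastes no service in its first $n$ blocks exactly when $M_n\le y$. Thus
$$
b_n=\mathbb P(M_n\le1)
$$
is the tail of a busy period started by one unit of work. Negative drift gives $M_n\uparrow\infty$ almost surely.

Write $\langle w,f\rangle=\int_0^\infty\mathbb E[w(x,Z_0)f(x,Z_0)]\,dx$ and
$$
e(f)=\mathbb E\int_0^{I_0}f(x,Z_0)\,dx .
$$
The stationary queue wastes $\mathbb E(I_0-W_0)^+=e(1-Q)$ units of service per block. So $e(U_n-Q)$ is the amount by which $U_n$ understates the spare capacity.

The next lemma is a form of the classical duality between reflection and absorption [11].

**Lemma 1 (Forward Representation).** *For nonnegative measurable $f$ and $w$, and $n\ge0$,*
$$
\langle w,\mathcal K^nf\rangle=\int_0^\infty\mathbb E\big[f(y,Z_0)\,w(y+\Sigma_n,Z_n);\,M_n\le y\big]\,dy, \tag{5}
$$
$$
e(\mathcal K^nf)=\mathbb E\int_{M_n}^{M_{n+1}}f(y,Z_0)\,dy. \tag{6}
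$$

*Proof.* Insert (1) and shift time by $n$ blocks. This turns $\widetilde\Sigma_n$ into $\Sigma_n$ and $J_n$ into $\Sigma_n+M_n$. The substitution $y=x-\Sigma_n$ gives (5).

Now take $w(x,z)=\mathbb P_z(I_0>x)$. By the predictive property, the factor $w(y+\Sigma_n,Z_n)$ can be replaced by the indicator of $\{I_n-\Sigma_n>y\}$. The intersection of this event with $\{M_n\le y\}$ is $\{M_n\le y<M_{n+1}\}$. ∎

### B. Refinement Error as a Busy-Period Mixture

We combine Lemma 1 with the telescoping argument behind the Riesz decomposition of a superharmonic function.

**Theorem 1 (Conservation Law).** *Let $f\le1$ be superharmonic. Put $g=f-\mathcal Kf$, $e_n=e(\mathcal K^nf)$, and $e_\infty=\lim_ne_n$. Then*
$$
e_n-e_\infty=\int_0^\infty\mathbb E[g(y,Z_0);\,M_n\le y]\,dy=\langle1,\mathcal K^nf-\mathcal K^{n+1}f\rangle. \tag{7}
$$
*With $\beta_n(y)=\operatorname{ess\,inf}_z\mathbb P_z(M_n\le y)$, it follows that*
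$$
e_n\ge\int_0^{e_0}\beta_n(y)\,dy. \tag{8}
$$

*Proof.* The sequence $e_n$ is nonincreasing and at most $\mathbb EI_0<\infty$. By (6),
$$
e_m-e_{m+1}=e(\mathcal K^mg)=\mathbb E\int_{M_m}^{M_{m+1}}g(y,Z_0)\,dy .
$$
Summing over $m\ge n$ gives the first equality in (7), since $g\ge0$ and $M_m\uparrow\infty$. The second equality is (5) with $w=1$.

The function $\bar g(y)=\mathbb Eg(y,Z_0)$ takes values in $[0,1]$. By (7) at $n=0$, its integral is $e_0-e_\infty$. As $\beta_n$ is nondecreasing,
$$
e_n-e_\infty\ge\int_0^\infty\bar g(y)\beta_n(y)\,dy\ge\int_0^{e_0-e_\infty}\beta_n(y)\,dy .
$$
Adding $e_\infty$ and using $\beta_n\le1$ proves (8). ∎

If $U_n\downarrow Q$, then (7) reads $e(U_n-Q)=\langle1,U_n-U_{n+1}\rangle$. The remaining weighted error equals the area removed by the next step, so it can be evaluated without knowing $Q$.

The same number measures the safety margin of $U_n$. Call a finite process $W'$ a *perturbed workload* if
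$$
W'_{k+1}=\max\{W'_k+Y_k,R_k\}+D_{k+1},\qquad D_{k+1}\ge0,
$$
if it is jointly stationary with the marks, and if $W'_k$ is independent of $(Y_k,R_k,Z_{k+1})$ given $Z_k$. Its *extra load* is $\mathbb ED_0$.

**Corollary 1 (Exact Safety Margin).** *Let $U$ be a supersolution with $U_n\downarrow Q$, such that each $U(\cdot,z)$ is the tail of a finite random variable. Among perturbed workloads whose conditional tail is at most $U_n$, the largest extra load is $e(U_n-Q)$.*

*Proof.* Let $Q'\le U_n$ be the conditional tail of a perturbed workload. Then $\mathcal TQ'$ is the conditional tail of $W_0'-D_0$. Hence $Q'$ is a supersolution, and (7) gives
$$
\mathbb ED_0=\langle1,Q'-\mathcal TQ'\rangle\le e(Q'-Q)\le e(U_n-Q).
$$

Conversely, let $W'_k$ have conditional tail $U_n$. Its unperturbed update has conditional tail $U_{n+1}\le U_n$. A quantile coupling given $Z_{k+1}$, with independent randomization at atoms, raises it to a variable with conditional tail $U_n$. This defines a stationary chain with extra load $\langle1,U_n-U_{n+1}\rangle=e(U_n-Q)$. ∎

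### C. Local Comparison Estimates

From now on, Assumption 1 is in force. To pass from $e$ to packet delay, we compare the values of a superharmonic function at different thresholds and states. Let $\mathcal Lf(x,z)=f(x+1,z)$.

**Lemma 2 (Harnack-Type Inequalities).** *For every $\ell\ge2$ there is $c_\ell>0$ such that every superharmonic $f$ satisfies*
$$
\inf_{[0,\ell]\times\mathsf Z}f\ \ge\ c_\ell\int_{1/\ell}^{\ell}\mathbb Ef(y,Z_0)\,dy\ \ge\ c_\ell\,\delta(f). \tag{9}
$$
*There is also $C$, independent of $f$, such that*
$$
e(\mathcal Lf)\le C\,\delta(f). \tag{10}
$$

*Proof.* Choose $\ell'$ with $\mathbb P_z(\ell+1\le A_0\le\ell')>0$ for every $z$. Let $E$ be the event that block $-1$ brings such an amount of work, all within its first $1/(\ell(\ell+\ell'))$ time units. This event has positive probability in every state and does not involve the service.

Fix $x\in[0,\ell]$. On $E$, the variable $y=x-Y_{-1}$ ranges over $[1/\ell,\ell]$ as $S_{-1}=y-x+A_{-1}$ ranges over a subinterval of $[1,\ell+\ell']$. For these values,
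$$
I_{-1}\le\max\{1/\ell,-Y_{-1}\}\le y,
$$
which means $R_{-1}\le x$. The service densities are bounded below on $[1,\ell+\ell']$. Therefore
$$
f(x,z')\ge\mathcal Kf(x,z')\ge c\sum_z\check P(z',z)\int_{1/\ell}^\ell f(y,z)\,dy .
$$
Iterating this inequality along paths of the irreducible matrix $\check P$ proves (9).

For (10), keep only the event that block $-1$ has no arrivals. Then $R_{-1}=0$ and $Y_{-1}=-S_{-1}$, so
$$
\delta(f)\ge\delta(\mathcal Kf)\ge\sum_z\pi_ze^{-\lambda_z}\int_1^\infty\mathbb P_z(t-1<S_0\le t)\,f(t+1,z)\,dt .
$$
By (3) and $I_0\le S_0$, the probability is at least $c\,\mathbb P_z(I_0>t)$. This controls the part of $e(\mathcal Lf)$ with $t\ge1$. The part with $t<1$ is at most $\delta(f)$. ∎

By (9), a superharmonic function is either positive everywhere or zero almost everywhere.

**Lemma 3 (Busy-Period and Occupation Estimates).**

1. *For $y,y'>0$ there is $c>0$ with $\mathbb P_z(M_n\le y)\ge c\,\mathbb P_{z'}(M_n\le y')$ for all $n,z,z'$.*
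2. *Consider a random walk modulated by a finite Markov chain, whose absolute value tends to infinity almost surely from every initial state. Its expected number of visits to an interval of length one is bounded uniformly in the interval and the initial state.*

*Proof.* 1) In any state, a block has positive probability of offering service at most $1$ and bringing work above $y'+1$ within its first $\min\{y,1\}$ time units. A queue that enters such a block with workload at least $y$ wastes nothing and ends above $y+y'$. Follow a state path from $z$ to $z'$ of length $1\le k\le|\mathsf Z|$ using such blocks. This gives
$$
\mathbb P_z(M_n\le y)\ge\mathbb P_z(M_{n+k}\le y)\ge c\,\mathbb P_{z'}(M_n\le y').
$$

2) Choose $m_0$ so that, from every state, the displacement exceeds $1$ in absolute value at all times $m\ge m_0$ with probability at least $1/2$. After any visit, the probability of $m_0$ further visits is then at most $1/2$. By the strong Markov property, the expected number of visits is at most $2m_0$. ∎

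## IV. From Workload Error to the Packet-Delay Limit

**Theorem 2 (Busy-Period Limit of Certified Refinement).** *Under Assumption 1, for every $d>0$ there is $c_d>0$ such that*
$$
G_n^U(d)\ge c_d\,\delta_U\,b_n\qquad\text{for every supersolution }U\text{ and every }n\ge0. \tag{11}
$$
*The order is attained. The completion $U^*$ of $F_*=\max\{Q,\mathbf 1_{\{x<1\}}\}$ has $\delta_{U^*}>0$ and*
$$
\sup_{d>0}G_n^{U^*}(d)\le C\,b_n. \tag{12}
$$

*Proof.* *Lower bound.* Assume $\delta_U>0$ and put
$$
f=\min\Big\{1,\frac{U-Q}{c_2\,\delta_U}\Big\},
$$
with $c_2$ from (9). Then $f$ is superharmonic and equals $1$ on $[0,2]\times\mathsf Z$.

Since $\{R_{-1}\le x\}\subset\{R_{-1}\le x+1\}$, we have $\mathcal K\mathcal L\le\mathcal L\mathcal K$ on nonnegative functions. Hence $\mathcal Lf$ is superharmonic. Also $e(\mathcal Lf)\ge\iota$, where $\iota=\mathbb E\min\{I_0,1\}>0$. Apply (10) to $\mathcal K^nf$, then (8) to $\mathcal Lf$, and then Lemma 3(1):
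$$
C\,\delta(\mathcal K^nf)\ge e(\mathcal L\mathcal K^nf)\ge e(\mathcal K^n\mathcal Lf)\ge\frac\iota2\,\beta_n(\iota/2)\ge c\,b_n .
$$

Next, $\Xi_d'\ge\min\{d,1-\tau\}S_0-A_0$. Given the state, $S_0$ is unbounded and independent of the arrivals. So there is $\ell\ge2$, depending only on the queue and $d$, with $\mathbb P^A(\Xi_d'\ge0,\ \Xi_d\le\ell)>0$. By (4) and (9),
$$
G_n^U(d)\ge c_2\delta_U\,\mathcal P_d\mathcal K^nf\ge c_2\delta_U\,\mathbb P^A(\Xi_d'\ge0,\ \Xi_d\le\ell)\,c_\ell\,\delta(\mathcal K^nf).
$$
This proves (11).

*Upper bound.* We use the comparison workload from [1, Prop. 3] with a constant floor $h>0$. Let $V_n=\sup_{m\ge n}\widetilde\Sigma_m$ and
$$
f_{h,n}(x,z)=\mathbb P_z(W_0\le x<h+V_n).
$$
Conditioning on block $-1$ gives $\mathcal Kf_{h,n}=f_{h,n+1}$. Since $V_n\downarrow-\infty$, these functions are superharmonic and decrease to zero. Since $V_0=\max\{0,V_1\}$, the difference $g_h=f_{h,0}-f_{h,1}$ vanishes for $x\ge h$.

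On $[0,1)$ we have $f_{1,0}=1-Q$, so (2) gives $U^*-Q\le f_{1,0}$. A block with no arrivals and enough service empties the queue, so $Q<1$ everywhere. Hence $U^*-Q>0$ on $[0,1)$, and (9) gives $\delta_{U^*}>0$.

For $x'\in[x,x+1]$, inclusion of events gives $f_{1,n}(x,z)\le f_{2,n}(x',z)$. Therefore
$$
\begin{aligned}
\pi_zf_{1,n}(x,z)&\le\langle\mathbf 1_{[x,x+1]},f_{2,n}\rangle=\sum_{m\ge0}\langle\mathbf 1_{[x,x+1]},\mathcal K^m\mathcal K^ng_2\rangle\\
&\le C\langle1,\mathcal K^ng_2\rangle\le2C\,\mathbb P(M_n\le2).
\end{aligned}
$$
The second line uses (5) with Lemma 3(2), and then (5) with $g_2\le\mathbf 1_{\{x<2\}}$. Lemma 3(1) now gives $\sup f_{1,n}\le Cb_n$, and (12) follows from (4). ∎

The input $F_*$ involves $Q$ and serves only to show sharpness. The next section gives optimal inputs that do not involve $Q$.

The supersolution property is essential in (11). Apply the clipping iteration $F_{n+1}=\min\{F_n,\mathcal TF_n\}$ of [1] to the same input $F_0=F_*$. The error $F_{n+1}-Q$ vanishes outside $[0,1)$ and is at most $\mathcal K(F_n-Q)$. Hence $F_n-Q\le\varrho^n$, where $\varrho=\max_z\mathbb P_z(Y_0>-1)<1$. When $b_n$ decays polynomially, completing this input therefore replaces geometric convergence by polynomial convergence.

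## V. Queue-Model Instantiations

### A. Bounded Batches: GI/GI/1-Type and MMCPP Queues

Suppose that $N$ is bounded. With $\operatorname{spr}$ denoting spectral radius, define
$$
\Lambda(\theta)=\log\operatorname{spr}\big(\check P\operatorname{diag}(\mathbb E_ze^{\theta Y_0})\big),\qquad
\Lambda_S(\theta)=\log\operatorname{spr}\big(P\operatorname{diag}(\mathbb E_ze^{-\theta S_0})\big).
$$
The function $\Lambda$ is smooth and convex, with $\Lambda(0)=0$ and $\Lambda'(0)=-\mu$. It tends to infinity because $\mathbb P_z(Y_0>1)>0$ for every $z$. Let $\theta^\star$ be its positive root, and put
$$
v=\Lambda'(\theta^\star)>0,\qquad\sigma=-\Lambda_S'(\theta^\star)>0,\qquad n_\star(d)=\frac{\sigma}{v}\,d .
$$

Appendix A of [1] derives two valid inputs. The martingale bound $F_{\rm M}$ equals $1$ near $x=0$ and satisfies $F_{\rm M}\le Ce^{-\theta^\star x}$. The moment-generating-function bound satisfies $F_{\rm C}\le C_\theta e^{-\theta x}$ for every $\theta\in(0,\theta^\star)$. Write $G_n^{\rm M}$ and $G_n^{\rm C}$ for the gaps of their completions.

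**Theorem 3 (Optimality of the Martingale Hierarchy and Depth Threshold).** *Under Assumption 1 with bounded $N$, there is $c>0$ such that the following statements hold.*

1. *Every supersolution satisfies $U\ge(1+c\,\delta_U)Q$ and*
$$
G_n^U(d)\ge c\,\delta_U\,G_n^{\rm M}(d)\qquad\text{for all }n\ge0,\ d>0 .
$$
*For fixed $d$, $G_n^{\rm M}(d)=\Theta(b_n)$.*
2. *For every $\eta\in(0,1)$ there is $d_0$ such that every supersolution satisfies*
$$
G_n^U(d)\ge c\,\delta_U\,p(d)\qquad\text{for }d\ge d_0,\ n\le(1-\eta)\,n_\star(d).
$$
3. *For every $\eta>0$, the ratios $G_n^{\rm M}(d)/p(d)$ and $G_n^{\rm C}(d)/p(d)$ tend to zero exponentially as $d\to\infty$, uniformly over $n\ge(1+\eta)\,n_\star(d)$.*

*Proof.* Let $h_\theta>0$ be a right Perron vector of the matrix defining $\Lambda(\theta)$, and put $\varphi_\theta(x,z)=h_\theta(z)e^{-\theta x}$. Then $\mathcal K\varphi_\theta\le e^{\Lambda(\theta)}\varphi_\theta$, so $\varphi_\theta$ is superharmonic for $0<\theta\le\theta^\star$.

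Let $\mathbb P_z^\star$ be the usual exponential tilt, with density $e^{\theta^\star\widetilde\Sigma_n}h_{\theta^\star}(Z_{-n})/h_{\theta^\star}(z)$ on the first $n$ backward blocks. Under it, $\widetilde\Sigma_n$ is a Markov random walk with drift $v$, and $R_{-1}$ has finite mean from every state. Hence $R_{-n}/n\to0$ and $J_n/n\to v$ almost surely. By (1),
$$
\mathcal K^n\varphi_{\theta^\star}(x,z)=\varphi_{\theta^\star}(x,z)\,\mathbb P_z^\star(J_n\le x). \tag{13}
$$

*Part 1.* We claim that every superharmonic $f$ satisfies
$$
f\ge c\,\delta(f)\,\varphi_{\theta^\star}. \tag{14}
$$
For an integer $\ell\ge2$, let $\nu=\inf\{m\ge0:x-\widetilde\Sigma_m\le\ell\}$. This time is finite $\mathbb P^\star_z$-almost surely. By Lemma 3(2),
$$
\mathbb P_z^\star(J_\nu>x)\le\sum_{m\ge0}\mathbb P_z^\star\big(R_{-m-1}>x-\widetilde\Sigma_m>\ell\big)\le C\sum_{j\ge\ell}\max_{z'}\mathbb P_{z'}^\star(R_{-1}>j).
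$$
Fix $\ell$ so that the right side is at most $1/2$. This choice does not depend on $x$ or $z$.

Under $\mathbb P_z$, the process $f(x-\widetilde\Sigma_m,Z_{-m})\mathbf 1_{\{J_m\le x\}}$ is a nonnegative supermartingale. Optional stopping and (9), followed by the change of measure with $\widetilde\Sigma_\nu\le J_\nu\le x$, give
$$
f(x,z)\ge c_\ell\,\delta(f)\,\mathbb P_z(\nu<\infty,\ J_\nu\le x)\ge c\,\delta(f)\,e^{-\theta^\star x}\,\mathbb P_z^\star(J_\nu\le x).
$$
This proves (14).

We have $Q\le F_{\rm M}\le C\varphi_{\theta^\star}$, and (2) gives $\mathcal C(F_{\rm M})-Q\le C\varphi_{\theta^\star}$. Applying (14) to $U-Q$ and using (4) proves both inequalities. The choice $U=U^*$ gives $G_n^{\rm M}(d)\le Cb_n$. The matching lower bound is (11), since $F_{\rm M}>Q$ near zero.

*Part 2.* Put $x_d=(1-\eta/2)\sigma d$. Appendix A shows that
$$
\mathbb E^Ae^{-\theta\Xi_d'}\le C_\theta e^{d\Lambda_S(\theta)},\qquad\theta>0,\ d\ge2, \tag{15}
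$$
and that, for large $d$ and with $c$ independent of $\eta$,
$$
\mathbb E^A\big[e^{-\theta^\star\Xi_d};\,\Xi_d'\ge x_d\big]\ge c\,e^{d\Lambda_S(\theta^\star)}. \tag{16}
$$
Since $Q\le Ce^{-\theta^\star x}$, we have $p(d)\le C\,\mathbb E^Ae^{-\theta^\star\Xi'_d}$. Applying (14) to $Q$ gives $Q\ge ce^{-\theta^\star x}$. Hence (15) and (16) yield
$$
p(d)=\Theta\big(e^{d\Lambda_S(\theta^\star)}\big),\qquad d\to\infty. \tag{17}
$$

Because $J_n$ is nondecreasing and $J_n/n\to v$, for large $d$ we have $\mathbb P_z^\star(J_n\le x_d)\ge1/2$ for all $z$ and all $n\le(1-\eta)n_\star(d)$. Combining (13), (14), (16), and (17),
$$
G_n^U(d)\ge c\,\delta_U\,\mathcal P_d\mathcal K^n\varphi_{\theta^\star}\ge c\,\delta_U\,\mathbb E^A\big[e^{-\theta^\star\Xi_d};\,\Xi_d'\ge x_d\big]\ge c\,\delta_U\,p(d).
$$

*Part 3.* Take $\theta=\theta^\star-t$ with small $t>0$. By (2), both completions are at most $Q+C_\theta\varphi_\theta$. By (15), both gaps are at most $C_\theta\exp\{n\Lambda(\theta)+d\Lambda_S(\theta)\}$. For $n\ge(1+\eta)n_\star(d)$, the exponent is at most
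$$
d\Big[\Lambda_S(\theta^\star-t)+(1+\eta)\frac\sigma v\Lambda(\theta^\star-t)\Big]=d\big[\Lambda_S(\theta^\star)-\eta\sigma t+o(t)\big].
$$
Fixing a small $t$ and using (17) completes the proof. ∎

By Part 1, no supersolution other than $Q$ itself, up to null sets, has the exact tail prefactor. An asymptotically exact input that differs from $Q$ on a set of positive measure therefore loses this property when it is completed.

The threshold $n_\star(d)$ reflects the classical fact that a walk conditioned to reach a high level $x$ takes about $x/v$ steps [12]. Here the relevant level is $\sigma d$. Part 2 shows that no fixed inexact supersolution avoids this number of steps.

### B. Poisson–Pareto Batch Arrivals

Now let $\lambda_z\equiv\lambda$ and $\mathbb P(N\ge k)=k^{-\alpha}$ for $k\ge1$, with $1<\alpha<2$. Put
$$
\gamma=\alpha-1,\qquad\kappa=\lambda(\mathbb EL)^\alpha,\qquad C_Q=\frac{\kappa}{\gamma\mu},\qquad\omega=\frac1{C_Q\,\Gamma(1-\gamma)} .
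$$
Define the Mittag-Leffler tail
$$
u(t)=\sum_{j\ge0}\frac{(-\omega t^\gamma)^j}{\Gamma(1+\gamma j)}\quad(t\ge0),\qquad u(t)=1\quad(t<0).
$$
It is known as the exact ruin probability for stable Lévy input [13] and as a heavy-traffic limit [14]. We correct it to a supersolution at fixed load. The idea of building drift inequalities from tail approximations appears in [15], [16]. Here the correction must have order $x^{-\alpha}$, a full power below the tail itself.

Let $\chi\ge0$ solve the finite linear system
$$
\chi(z)-(\check P\chi)(z)=-\mu-\mathbb E_zY_{-1}.
$$
A solution exists because the right side has $\pi$-mean zero. Write $\xi=x+\chi(z)$ and $\tilde u(x,z)=u(\xi)$. One backward step replaces $\xi$ by $\xi-X$, where
$$
X=Y_{-1}+\chi(Z_0)-\chi(Z_{-1}),\qquad\mathbb E_zX=-\mu\quad\text{for all }z .
$$

**Lemma 4 (Drift Estimates).** *There is $C$ such that*
$$
|\mathcal T\tilde u-\tilde u|\le C(1+\xi)^{-\alpha-1}. \tag{18}
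$$
*For all sufficiently large $x_0$, the function $w_0(t)=\min\{1,(x_0/t)^\alpha\}$ on $[0,\infty)$, extended by zero to $t<0$, satisfies*
$$
\mathbb E_zw_0(t-X)\le w_0(t)-\frac{\alpha\mu}2\,x_0^\alpha\,t^{-\alpha-1},\qquad t\ge x_0. \tag{19}
$$

Appendix B proves the lemma.

**Theorem 4 (Optimal Rate under Pareto Bursts).** *Under Assumption 1 with the Poisson–Pareto arrivals above, the following statements hold for every $d>0$.*

1. *Every supersolution satisfies $G_n^U(d)\ge c_d\,\delta_U\,n^{-\alpha}$ for all $n\ge1$.*
2. *For every sufficiently large $x_0$,*
$$
U^{\rm ML}(x,z)=\min\big\{1,\ u(\xi)+(x_0/\xi)^\alpha\big\}
$$
*is a supersolution, and $U_n^{\rm ML}-Q\le C(1+x+n)^{-\alpha}$. Its DVP gap is $\Theta(n^{-\alpha})$.*
3. *Let $F$ be a valid input with $x^\gamma F(x,z)\to C_F<\infty$ for every $z$. Then*
$$
\lim_{n\to\infty}n^\gamma\,G_n^{\mathcal C(F)}(d)=\big(1-p(d)\big)\,\frac{C_F-C_Q}{\mu^\gamma}. \tag{20}
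$$

*Proof.* *Part 1.* Let $s=\max\{1,4\mathbb ES_0\}$. By Markov's inequality, both $S_0\le s$ and $S_0+\dots+S_{n-1}\le sn$ hold with probability at least $1/2$. Independently, a batch with work above $sn$ arrives in $(0,1/s]$ with probability at least $cn^{-\alpha}$. Together these events imply $M_n\le1$. Thus $b_n\ge cn^{-\alpha}$, and (11) applies.

*Part 2.* If $\xi\le x_0$, then $U^{\rm ML}=1\ge\mathcal TU^{\rm ML}$. Suppose $\xi>x_0$. On $\{R_{-1}\le x\}$ we have $\xi-X\ge0$, so Lemma 4 gives
$$
\mathcal TU^{\rm ML}\le\mathcal T\tilde u+\mathbb E_zw_0(\xi-X)\le u(\xi)+w_0(\xi)+\Big(C-\frac{\alpha\mu}2x_0^\alpha\Big)\xi^{-\alpha-1}.
$$
The last term is negative for large $x_0$. Since also $\mathcal TU^{\rm ML}\le1$, the function $U^{\rm ML}$ is a supersolution.

For $s\ge x_0$, put $\psi_s(x,z)=(\xi+s)^{-\alpha}$. On $\{R_{-1}\le x\}$ we have $\xi+s-X\ge x_0$. Applying (19) at $t=\xi+s$ and then convexity gives
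$$
\mathcal K\psi_s\le\psi_s-\frac{\alpha\mu}2(\xi+s)^{-\alpha-1}\le\psi_{s+\mu/2}. \tag{21}
$$
By (18) and (21), $|\tilde u-\mathcal T\tilde u|\le C(\psi_{x_0}-\mathcal K\psi_{x_0})$. Hence
$$
|\tilde u-\mathcal T^n\tilde u|\le\sum_{m<n}\mathcal K^m|\tilde u-\mathcal T\tilde u|\le C\psi_{x_0}.
$$
Both $\tilde u$ and $Q$ vanish as $x\to\infty$, and $\widetilde\Sigma_n\to-\infty$. So (1) gives $\mathcal T^n\tilde u-Q=\mathcal K^n(\tilde u-Q)\to0$. We conclude that
$$
|Q-\tilde u|\le C\psi_{x_0}. \tag{22}
$$
Thus $U^{\rm ML}-Q\le C\psi_{x_0}$, and (21) gives $U_n^{\rm ML}-Q\le C\psi_{x_0+n\mu/2}$. Part 1 supplies the matching lower bound, since $U^{\rm ML}=1>Q$ near zero.

*Part 3.* Since $u(t)\sim C_Qt^{-\gamma}$ (Appendix B), (22) gives $x^\gamma Q\to C_Q$. In particular, $C_F\ge C_Q$. Put $\Delta=\mathcal C(F)-Q$. For any $\rho>C_F/C_Q$, there is $C$ with $F\le\rho Q+C\psi_{x_0}$. The function $(\rho-1)Q+C\psi_{x_0}$ is superharmonic, so (2) gives
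$$
F-Q\le\Delta\le(\rho-1)Q+C\psi_{x_0}.
$$
Letting $\rho\downarrow C_F/C_Q$ shows that $x^\gamma\Delta\to C_F-C_Q$. In particular, $\Delta^{\alpha/\gamma}\le C\psi_{x_0}$.

Set $\zeta_n=n^\gamma\Delta(x-\widetilde\Sigma_n,Z_{-n})\mathbf 1_{\{J_n\le x\}}$. Since $\widetilde\Sigma_n/n\to-\mu$,
$$
\zeta_n\to(C_F-C_Q)\,\mu^{-\gamma}\,\mathbf 1_{\{W_0\le x\}}\quad\text{almost surely}.
$$
By (21), $\mathbb E_z\zeta_n^{\alpha/\gamma}\le Cn^\alpha\mathcal K^n\psi_{x_0}\le C$, uniformly in $n$, $x$, and $z$. As $\alpha/\gamma>1$, the sequence is uniformly integrable. Therefore $n^\gamma\mathcal K^n\Delta$ is uniformly bounded and converges pointwise to $(C_F-C_Q)\mu^{-\gamma}(1-Q)$. Bounded convergence and $\mathcal P_d(1-Q)=1-p(d)$ give (20). ∎

Part 3 applies to the Poisson–Pareto input of [1, App. C]. Let $\mu_B=\mathbb EN\,\mathbb EL$ and $r=\lambda\mu_B$. That input has
$$
C_F=\frac{L_{\max}^\alpha}{\gamma\mu_B\,[(\bar c/r)^{1/\alpha}-1]^\alpha},
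$$
where $\bar c\in(r,r+\mu)$ is the largest reference rate it uses. Since $[(\bar c/r)^{1/\alpha}-1]^\alpha<\bar c/r-1<\mu/r$, we get $C_F>\lambda L_{\max}^\alpha/(\gamma\mu)\ge C_Q$. Its gap therefore has exact order $n^{-(\alpha-1)}$ for every choice of its parameters.

The baseline experiment of [1] has $\alpha=1.5$, $\mathbb EL=6324$ bits, $L_{\max}=12136$ bits, four packets per block on average, and load $0.706406$. These values give $\mu\approx10513$, $C_Q\approx146$, and $C_F>1215$. By (20), $\lim_n\sqrt n\,G_n^{\mathcal C(F)}(d)>10\,(1-p(d))$, which is consistent with the gap reported there at $n=8192$. Starting from $U^{\rm ML}$ gives the optimal order $n^{-3/2}$ instead.

## VI. Conclusion

For finite-state wireless queues, the busy-period tail is the best achievable order of the DVP gap in a certified hierarchy. With bounded batches, the martingale input already attains it, and small relative error at a large deadline $d$ requires depth $\sigma d/v$ to first order. With Poisson–Pareto batches of index in $(1,2)$, the input of [1] is one power of $n$ slower than the optimum, and a corrected Mittag-Leffler tail recovers that power.

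These limits count applications of the one-block operator and do not bound the cost of other ways to compute the stationary tail. The conservation law also covers continuous predictive states. Extending the packet-delay limit to them would require a replacement for the finite-state comparisons in Lemmas 2 and 3.

## Appendix A. Palm Estimates for Bounded Batches

Let $k=\lfloor d\rfloor\ge2$, and let $N_0$ be the number of packets in block $0$. Every packet of that block satisfies
$$
S_1+\dots+S_{k-1}-A_0\le\Xi_d'\le\Xi_d\le S_0+\dots+S_{k+1}.
$$
A Palm expectation is the expected sum over these packets, divided by $\mathbb EN_0$. Given the states, $(N_0,A_0)$ is independent of the service. Also, $\mathbb E_zN_0>0$ and $\mathbb E_z[N_0e^{\theta A_0}]<\infty$.

By the Perron–Frobenius theorem, the Laplace transform of the service over $j$ consecutive blocks is $\Theta(e^{j\Lambda_S(\theta)})$ from every initial state. Consequently,
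$$
c_\theta e^{d\Lambda_S(\theta)}\le\mathbb E^Ae^{-\theta\Xi_d}\le\mathbb E^Ae^{-\theta\Xi_d'}\le C_\theta e^{d\Lambda_S(\theta)},
$$
which contains (15). For $t>0$,
$$
\mathbb E^A\big[e^{-\theta^\star\Xi_d};\,\Xi_d'<x_d\big]\le e^{tx_d}\,\mathbb E^Ae^{-(\theta^\star+t)\Xi_d'}\le C_t\exp\big\{d[\Lambda_S(\theta^\star+t)+t(1-\eta/2)\sigma]\big\}.
$$
For small $t$, the bracket is strictly less than $\Lambda_S(\theta^\star)$. Subtracting this from the lower bound on $\mathbb E^Ae^{-\theta^\star\Xi_d}$ proves (16).

## Appendix B. Drift Estimates for Poisson–Pareto Arrivals

### A. Tail of One Block

We first show that, for every $z$,
$$
\mathbb P_z(X>y)=\kappa y^{-\alpha}+O(y^{-\alpha-1}),\qquad y\to\infty. \tag{23}
$$
Any expansion of this form gives the interval $(y,y+1]$ probability $O(y^{-\alpha-1})$.

Let $B$ be the work of a batch. Let $\nu_y$ be the number of packets whose total length first exceeds $y$. Then $\bar B(y):=\mathbb P(B>y)=\mathbb E\nu_y^{-\alpha}$. Wald's two identities give
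$$
\mathbb E\nu_y=y/\mathbb EL+O(1),\qquad\mathbb E(\nu_y-y/\mathbb EL)^2=O(y).
$$
Since $\nu_y\ge y/L_{\max}$, a second-order Taylor expansion yields $\bar B(y)=(\mathbb EL)^\alpha y^{-\alpha}+O(y^{-\alpha-1})$.

Let $A(t)$ be the work arriving in $(0,t]$, for $t\le1$. A union bound given the Poisson number of batches shows that $\mathbb P(A(t)>y)=O(y^{-\alpha})$. Put $E_y=(y,y+1]$ and take $B$ independent of $A(t)$. The Mecke formula, split according to whether $A(t)\le y/2$, gives
$$
\begin{aligned}
y\,\mathbb P(A(t)\in E_y)&\le\mathbb E[A(t);\,A(t)\in E_y]=\lambda t\,\mathbb E[B;\,A(t)+B\in E_y]\\
&\le\lambda(y+1)\sup_{s\ge y/2}\mathbb P(B\in E_s)+\lambda\,\mathbb EB\;\mathbb P(A(t)>y/2)=O(y^{-\alpha}).
\end{aligned}
$$
Thus $\mathbb P(A(t)\in E_y)=O(y^{-\alpha-1})$, uniformly in $t\le1$.

Decomposing at the batch that crosses level $y$ gives
$$
\mathbb P(A(1)>y)=\lambda\int_0^1\mathbb E\big[\bar B(y-A(t));\,A(t)\le y\big]\,dt .
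$$
The range $A(t)>y/2$ contributes at most $Cy^{-\alpha-1}\sum_{j\ge0}\bar B(j)=O(y^{-\alpha-1})$. On $\{A(t)\le y/2\}$,
$$
\bar B(y-A(t))=(\mathbb EL)^\alpha y^{-\alpha}+O\big((1+A(t))\,y^{-\alpha-1}\big).
$$
This event has probability $1-O(y^{-\alpha})$. Hence $A(1)$ satisfies the expansion (23).

Finally, $X=A_{-1}-S'$ with $S'=S_{-1}-\chi(Z_0)+\chi(Z_{-1})$. The variable $S'$ is independent of $A_{-1}$, bounded below, and square integrable. Conditioning on $S'$ changes the tail by $O((1+|S'|)y^{-\alpha-1})$, which proves (23).

### B. Proof of (19)

For $s\le1/2$, we have $(1-s)^{-\alpha}\le1+\alpha s+Cs^2$. Also $\mathbb E_z[X;X\le t/2]\le-\mu$, and (23) gives $\mathbb E_z[X^2;X\le t/2]\le Ct^{2-\alpha}$. For $t\ge x_0\ge1$, it follows that
$$
\mathbb E_z[w_0(t-X);\,X\le t/2]\le w_0(t)-\alpha\mu x_0^\alpha t^{-\alpha-1}+Cx_0^\alpha t^{-2\alpha}.
$$
The last term is at most $Cx_0t^{-\alpha-1}$. Since $w_0$ vanishes on the negative axis, the unit-interval bound gives
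$$
\mathbb E_z[w_0(t-X);\,X>t/2]\le Ct^{-\alpha-1}\sum_{j\ge0}w_0(j)\le Cx_0t^{-\alpha-1}.
$$
The constants do not depend on $x_0$, and $x_0=o(x_0^\alpha)$. Hence (19) holds for large $x_0$.

### C. Proof of (18)

We use three standard facts about $u$ [17]. It is completely monotone on $(0,\infty)$, its Laplace transform is $s^{\gamma-1}/(s^\gamma+\omega)$, and $u(t)\sim t^{-\gamma}/(\omega\Gamma(1-\gamma))=C_Qt^{-\gamma}$.

Thus $q=-u'$, extended by zero to the negative axis, is a probability density. Since $q$ and $u''$ are nonincreasing on $(0,\infty)$,
$$
q(t)\le\frac{2u(t/2)}t=O(t^{-\alpha}),\qquad u''(t)\le\frac{2q(t/2)}t=O(t^{-\alpha-1}).
$$

For $t>0$,
$$
\mu u(t)=\kappa\int_0^\infty[u(t-y)-u(t)]\,y^{-\alpha}\,dy .
$$
Indeed, both sides are continuous on $(0,\infty)$. By Tonelli's theorem, the right side has Laplace transform
$$
\kappa\cdot\frac{\omega}{s(s^\gamma+\omega)}\cdot\frac{\Gamma(1-\gamma)s^\gamma}\gamma=\frac{\mu s^{\gamma-1}}{s^\gamma+\omega}.
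$$
Since $q$ is integrable and smooth away from zero, we may differentiate this identity to obtain
$$
\mu q(t)=\kappa\int_0^\infty[q(t-y)-q(t)]\,y^{-\alpha}\,dy. \tag{24}
$$

Fix a large $\xi$ and put $\phi(y)=u(\xi-y)-u(\xi)-yq(\xi)$. Then $\phi(0)=0$ and $\phi'(y)=q(\xi-y)-q(\xi)$. Using $\mathbb E_zX=-\mu$ and (24),
$$
\mathbb E_zu(\xi-X)-u(\xi)=\mathbb E_z[\phi(X);X<0]+\int_0^\infty\phi'(y)\big[\mathbb P_z(X>y)-\kappa y^{-\alpha}\big]\,dy .
$$
By (23), the bracket has absolute value at most $Cy^{-\alpha}/(1+y)$ for all $y>0$. We estimate three ranges.

- For $y<0$, $|\phi(y)|\le y^2u''(\xi)/2$. The negative part of $X$ is square integrable, so the first term is $O(\xi^{-\alpha-1})$.
- For $0<y\le\xi/2$, $|\phi'(y)|\le Cy\,\xi^{-\alpha-1}$. Since $1<\alpha<2$, the integral $\int_0^\infty y^{1-\alpha}(1+y)^{-1}dy$ is finite. This range contributes $O(\xi^{-\alpha-1})$.
- For $y>\xi/2$, $|\phi'(y)|\le q(\xi-y)+q(\xi)$. This range contributes at most $C\xi^{-\alpha-1}+Cq(\xi)\xi^{-\alpha}=O(\xi^{-\alpha-1})$.

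Hence $\mathbb E_zu(\xi-X)=u(\xi)+O(\xi^{-\alpha-1})$.

It remains to account for restarts within the block. Since $u=1$ on $(-\infty,0]$ and $R_{-1}\le A_{-1}$,
$$
\begin{aligned}
0\le\mathcal T\tilde u(x,z)-\mathbb E_zu(\xi-X)&=\mathbb E_z[1-u(\xi-X);\,R_{-1}>x]\\
&\le\mathbb P_z\big(x<A_{-1}<x+S_{-1}+\max\chi\big).
\end{aligned}
$$
By independence, $\mathbb ES_0<\infty$, and the unit-interval bound for $A_{-1}$, the last probability is $O(x^{-\alpha-1})$. This proves (18) for large $\xi$. For bounded $\xi$, it holds because $\mathcal T\tilde u$ and $\tilde u$ lie in $[0,1]$. ∎
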